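# Optimism with Several Hints: Tight Regret Bounds in the Semidefinite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt & Liang (2014) showed that a learner predicting symmetric matrices can compete with the best constant prediction in the positive semidefinite order, at a cost independent of the dimension. We determine how far this guarantee extends when the constant is replaced by $K$ arbitrary sequences of hints. For $n\times n$ matrices of operator norm at most one and all $n,K\ge2$, we find the minimax regret over $T$ rounds up to universal constants. Although diagonal matrices admit regret $O(\log K)$, in general two hints already force regret of order $\log T$ in dimension $2$, $\sqrt T$ in dimension $\sqrt T$, and $T$ in dimension $2^T$. We also find the optimal additive term when the comparator's error is inflated by $1+\epsilon$, for $0<\epsilon\le1$. The upper bounds come from one algorithm, built on a Bose–Einstein potential.

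## 1. Introduction

Optimistic online learning turns accurate hints into small regret. In the matrix setting, the learner plays positive semidefinite matrices $U_t$ of trace one against symmetric $n\times n$ losses $Z_t$, with the help of hints $M_t$. If losses and hints have operator norm at most one, the adaptive matrix exponentiated gradient algorithm of Steinhardt & Liang (2014, Proposition 4.1) with step size $0<\gamma\le\frac14$ satisfies

$$\sum_{t=1}^T\operatorname{tr}((U_t-U)Z_t)\le\frac{\log n}{\gamma}+\gamma\operatorname{tr}\Big(U\sum_{t=1}^T(Z_t-M_t)^2\Big)\tag{1}$$

for every $U\succeq0$ of trace one.

The comparator $U$ is unknown when the hints are chosen, so the hints must be good in all directions at once. This calls for a regret bound in the semidefinite order:

$$\sum_{t=1}^T(Z_t-M_t)^2\preceq(1+\epsilon)\sum_{t=1}^T(Z_t-H_t)^2+\alpha I.\tag{2}$$

Steinhardt and Liang introduced a cone-valued version of Follow-the-Regularized-Leader for this purpose. It gives (2) against every *constant* sequence $H_t$, with $\alpha=6/\epsilon$ in every dimension (their Corollary 4.4 and its proof).

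Can one also compete with the best of $K$ given sequences, such as the outputs of $K$ forecasting models? For diagonal matrices, aggregating each coordinate separately gives $\epsilon=0$ and $\alpha=O(\log K)$. For general symmetric matrices we show that no such bound is possible. With $\epsilon=0$ and $n,K\ge2$, the best $\alpha$ has order $\min\{T,\log K+F(n,T)\}$, where

$$F(n,T)=\begin{cases}n\log(1+T/n^2),& n^2\le T,\\[4pt] \sqrt{\dfrac{T\log n}{\log(1+T/\log n)}},& n^2>T.\end{cases}\tag{3}$$

For $0<\epsilon\le1$, the best $\alpha$ that is valid for all horizons has order $\log K+\Gamma(n,\epsilon)$, where

$$\Gamma(n,\epsilon)=\begin{cases}n\log\big(1+\frac1{n\epsilon}\big),& n\epsilon\le1,\\[4pt] \dfrac{\log n}{\epsilon\log(1+1/\epsilon)},& n\epsilon>1.\end{cases}\tag{4}$$

| Comparators | Matrices | $\alpha$ at $\epsilon=0$ | Source |
|---|---|---|---|
| all constants | any $n$ | $O(\log T)$ | running mean (Section 2) |
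| two sequences | diagonal, any $n$ | $O(1)$ | Vovk (2001) |
| two sequences | $2\le n\le\sqrt T$ | $\Theta(n\log(1+T/n^2))$ | this work |
| two sequences | $\sqrt T\le n\le T^c$, $c$ fixed | $\Theta(\sqrt T)$ | this work |
| two sequences | $n\ge2^T$ | $\Theta(T)$ | this work |

*Table 1. Regret in the semidefinite order for matrices of norm at most one. In high dimension, two time-varying comparators are much harder than all constant ones together.*

Our contributions are:

- A reduction showing that two hints can force the learner to imitate a symmetric matrix with an antisymmetric one (Section 2).
- An algorithm attaining both rates (Section 3).
- Matching lower bounds, in which the hints commute with one another and are announced in advance (Section 4).

**Related work.** Rakhlin & Sridharan (2012) introduced the problem of learning the best hint sequence, with errors measured by a scalar norm. Later work adapts the step size to the comparator, for vectors (Chen et al., 2021) and matrices (Gong et al., 2025). These results also concern scalar regret.

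Inequality (2) asks for low regret under all the losses $\|(Z-M)v\|^2$, $\|v\|=1$, simultaneously. The closest earlier result is due to Chernov & Vovk (2009), who obtain constant regret under finitely many mixable proper losses at once. Their method, applied to a net of unit vectors, leads to $O(\log K+n\log T)$. Alternatively, approachability (Blackwell, 1956; Abernethy et al., 2011) combined with matrix exponentiated gradient (Tsuda et al., 2005) leads to $O(\sqrt{T\log(nK)})$. Neither bound is optimal in general. At $K=2$ and $n=\sqrt T$ they give $\sqrt T\log T$ and $\sqrt{T\log T}$, while the true rate is $\sqrt T$.

For the class of Lipschitz proper losses, Luo et al. (2024) prove simultaneous regret $\Theta(\log T)$ against constants. Liu et al. (2026) prove an $\Omega(T^{1/3})$ lower bound against time-varying benchmarks. Like us, they average comparisons with two opposite benchmarks, but they exploit losses of varying curvature, whereas our losses are all quadratic. To our knowledge, the minimax rate of (2) against several sequences has not been determined before.

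Our potential is dual to the Bose–Einstein entropy, which Minervini et al. (2026) use to regularize semidefinite programs. Spectral potentials with a normalizing shift appear in Allen-Zhu et al. (2015). Our weighting of the hints follows the second-order analyses of Cesa-Bianchi et al. (2007) and Gaillard et al. (2014). The use of independent biased coins in lower bounds is familiar from online regression (Vovk, 2001).

## 2. The Trouble with Two Hints

Let $\mathcal Z_n$ be the set of real symmetric $n\times n$ matrices with operator norm $\|Z\|\le1$. In round $t$ the learner sees hints $H_{t,1},\dots,H_{t,K}\in\mathcal Z_n$, predicts $M_t\in\mathcal Z_n$, and then sees $Z_t\in\mathcal Z_n$. The least $\alpha$ for which (2) holds against all $K$ sequences is

$$\mathrm{Regret}_\epsilon=\max_k\lambda_{\max}\Big(\sum_{t=1}^T(Z_t-M_t)^2-(1+\epsilon)\sum_{t=1}^T(Z_t-H_{t,k})^2\Big).$$

Each squared error is at most $4I$, so

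$$\mathrm{Regret}_0\le\mathrm{Regret}_\epsilon+4\epsilon T.\tag{5}$$

Let $\mathcal R(n,K,T)$ be the infimum over learners of the worst-case $\mathrm{Regret}_0$ in $T$ rounds. Let $\mathcal A(n,K,\epsilon)$ be the infimum over learners of the worst-case $\mathrm{Regret}_\epsilon$ over sequences of all lengths. The symbols $\asymp,\lesssim,\gtrsim$ hide only universal constants.

**Theorem 2.1.** *For all integers $n,K\ge2$ and $T\ge1$, and all $0<\epsilon\le1$,*

$$\mathcal R(n,K,T)\asymp\min\{T,\ \log K+F(n,T)\},\qquad\mathcal A(n,K,\epsilon)\asymp\log K+\Gamma(n,\epsilon).$$

Sections 2–4 prove the underlying bounds, and Appendix B chooses their parameters. We consider deterministic learners. Our lower bounds use random sequences that do not depend on the learner, so they also apply to randomized learners in expectation.

Lower bounds persist when $K$, $T$ or $n$ increases. We can duplicate hints, append rounds whose hints and outcome are zero, and pad matrices with zeros. In the last case, compressing $M_t$ to the original subspace cannot increase $\|(Z_t-M_t)v\|$ for $v$ in that subspace.

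**Constant comparators.** For contrast, take $M_t=\frac1t\sum_{j<t}Z_j$. The standard recursion for a running variance gives, for every $H\in\mathcal Z_n$,

$$\sum_{t=1}^T\tfrac t{t+1}(Z_t-M_t)^2=M_{T+1}^2+\sum_{t=1}^T(Z_t-M_{T+1})^2\preceq I+\sum_{t=1}^T(Z_t-H)^2.$$

Hence (2) holds against constants with $\epsilon=0$ and $\alpha=1+4\log(T+1)$.

**Two opposite hints.** A learner with one hint can simply copy it. Two opposite hints take this option away.

**Lemma 2.2.** *Let $S_t$ be symmetric and $Y_t$ antisymmetric $m\times m$ matrices of norm at most one. In dimension $2m$, set*

$$Z_t=\begin{pmatrix}0&Y_t^\top\\Y_t&0\end{pmatrix},\qquad H_{t,\pm}=\pm\begin{pmatrix}0&S_t\\S_t&0\end{pmatrix}.$$

*Let $N_t$ be the antisymmetric part of the lower left block of $M_t$. For every unit vector $u$ and every $\epsilon\ge0$,*

$$\mathrm{Regret}_\epsilon\ge\sum_t\|(Y_t-N_t)u\|^2-(1+\epsilon)\sum_t\|(Y_t-S_t)u\|^2.$$

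*Proof.* Test the hint $+$ on the vector $(u,0)$ and the hint $-$ on $(0,u)$. In both tests the hint has squared error $\|(Y_t-S_t)u\|^2$. If $B_t$ is the lower left block of $M_t$, the learner's squared errors are at least $\|(Y_t-B_t)u\|^2$ and $\|(Y_t+B_t^\top)u\|^2$. By convexity their average is at least $\|(Y_t-N_t)u\|^2$. The regret is at least the average of the two tests. □

This already rules out dimension-free bounds, however large $\epsilon$ is. On a tensor product, $X^{(l)}$ denotes the matrix that acts as $X$ on factor $l$ and as the identity elsewhere.

**Proposition 2.3.** *Let $L\ge1$ be an integer and $\epsilon\ge0$. Suppose that $K\ge2^L$, or that $K\ge2$ and $n\ge2^{L+1}$. Then some random sequence of $L$ rounds forces $\mathbb E\,\mathrm{Regret}_\epsilon\ge L$.*

*Proof.* Let $y_1,\dots,y_L$ be independent fair signs. The first case is classical: use scalar outcomes $y_t$ and one hint for each sign sequence. One hint is perfect, while the learner's expected error is at least one per round.

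For the second case, apply Lemma 2.2 on $(\mathbb R^2)^{\otimes L}$ with

$$S_t=(e_1e_0^\top+e_0e_1^\top)^{(t)},\qquad Y_t=y_t(e_1e_0^\top-e_0e_1^\top)^{(t)}.$$

Let $u$ be the product vector whose factor $t$ is $e_0$ if $y_t=1$ and $e_1$ otherwise. Then $Y_tu=S_tu$ for all $t$.

Fix all signs except $y_t$. This fixes $N_t$ and leaves two possible values of $u$, namely $u_0$ if $y_t=1$ and $u_1$ if $y_t=-1$. Put $\nu=u_1^\top N_tu_0=-u_0^\top N_tu_1$. In the first case $u_1^\top(Y_t-N_t)u=1-\nu$. In the second, $u_0^\top(Y_t-N_t)u=1+\nu$. The conditional expectation of $\|(Y_t-N_t)u\|^2$ is therefore at least $1+\nu^2\ge1$. □

## 3. Aggregation with a Bose–Einstein Potential

Write $A=Z-M$ and $D=H-M$. The regret to a hint $H$ in one round is $AD+DA-D^2$. For scalars, the negative term $-D^2$ controls the square of the cross term, which explains constant regret. For matrices, that square contains $AD^2A$, which $D^2$ does not control. We need a potential that charges this term as little as possible.

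**The potential.** Fix $0<\epsilon\le1$ and $s>0$ with $2se^s\epsilon\le1$. Set

$$C=256e^s,\qquad\eta=\frac{s\epsilon}{128},\qquad\text{so that }C\eta\le1.$$

For $x>0$ let

$$\phi(x)=-C\log(1-e^{-\eta x}),\qquad w(x)=-\phi'(x)=\frac{C\eta}{e^{\eta x}-1}.$$

Thus $\phi$ resembles a logarithmic barrier for small $x$ and an exponential for large $x$. For symmetric $R$ define

$$\Phi(R)=\min_{\lambda>\lambda_{\max}(R)}\big\{\lambda+\operatorname{tr}\phi(\lambda I-R)\big\}.$$

The objective is strictly convex and diverges at both ends, so the minimizer $\lambda$ is unique. Put $W(R)=w(\lambda I-R)\succ0$. Stationarity gives $\operatorname{tr}W(R)=1$, and $\phi>0$ gives $\Phi(R)\ge\lambda_{\max}(R)$. Solving $nw(\lambda)=1$ yields

$$\Phi(0)=\frac1\eta\log(1+nC\eta)+Cn\log\Big(1+\frac1{nC\eta}\Big).\tag{6}$$

> **Algorithm 1** Bose–Einstein Hint Aggregation
>
> Initialize $R_{1,k}=0$ for all $k$. For $t=1,2,\dots$:
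>
> 1. Set $W_{t,k}=W(R_{t,k})$ and $\pi_{t,k}=\exp(\Phi(R_{t,k})/32)$.
> 2. Predict $M_t=\arg\min_{M\in\mathcal Z_n}\sum_k\pi_{t,k}\operatorname{tr}\big(W_{t,k}(H_{t,k}-M)^2\big)$.
> 3. Observe $Z_t$ and set $R_{t+1,k}=R_{t,k}+(1-\frac\epsilon2)(Z_t-M_t)^2-(Z_t-H_{t,k})^2$.

A round requires $K$ eigendecompositions, $K$ scalar root searches, and one convex quadratic minimization over $\mathcal Z_n$.

**Theorem 3.1.** *At every horizon, Algorithm 1 satisfies $\mathrm{Regret}_\epsilon\le64\log K+2\Phi(0)$.*

The key step is a second-order bound that treats the two sides of a matrix product differently.

**Lemma 3.2.** *Fix a symmetric $R$ and let $W=W(R)$. There is a nonnegative quadratic form $Q$ on all real $n\times n$ matrices such that*

$$Q(B)=Q(B^\top)\le\tfrac1{128}\big[\epsilon\operatorname{tr}(WBB^\top)+\operatorname{tr}(WB^\top B)\big],\tag{7}$$

*and, for every symmetric $G$ with $\|G\|\le4$,*

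$$\Phi(R+G)\le\Phi(R)+\operatorname{tr}(WG)+Q(G).\tag{8}$$

*Proof.* Let $\lambda$ be the minimizer for $R$. Work in an eigenbasis of $X=\lambda I-R$, with eigenvalues $x_i$. Define

$$Q(B)=\sum_{i,j}\kappa(x_i,x_j)B_{ij}^2,\qquad\kappa(x,y)=\int_0^1\phi''(\theta x+(1-\theta)y)\,d\theta=\frac{w(x)-w(y)}{y-x}.$$

Quotients are read by continuity at $x=y$. The kernel $\kappa$ is positive and symmetric. Inequality (8) is a Taylor estimate, proved in Appendix A.

For (7), let $x,y$ be eigenvalues of $X$ and put $z=\eta(y-x)$. If $z>s$, then

$$\kappa(x,y)\le\frac{\eta\,w(x)}s=\frac{\epsilon\,w(x)}{128}.$$

If $z\le s$, then substituting the formula for $w$, and using $w(x)\le1$ and $\eta\le1/C$, gives

$$\kappa(x,y)=w(y)\Big(\eta+\frac{w(x)}C\Big)\frac{e^z-1}z\le\frac{2e^s}Cw(y)=\frac{w(y)}{128}.$$

In both cases $\kappa(x_i,x_j)\le(\epsilon w(x_i)+w(x_j))/128$. Multiplying by $B_{ij}^2$ and summing proves (7). □

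*Proof of Theorem 3.1.* Fix $t$ and $k$, and drop these indices. With $A=Z-M$ and $D=H-M$, the increment of $R$ is

$$G=AD+DA-D^2-\tfrac\epsilon2A^2.$$

By step 3, $G$ is a difference of two positive semidefinite matrices of norm at most $4$, so $\|G\|\le4$. Put

$$p=\operatorname{tr}(WA^2),\qquad q=\operatorname{tr}(WD^2),\qquad g=\operatorname{tr}(W(AD+DA)).$$

Since $\|A\|,\|D\|\le2$, we have $AD^2A\preceq4A^2$ and $DA^2D\preceq4D^2$. Likewise $A^4\preceq 4A^2$ and $D^4\preceq 4D^2$. Hence (7) gives

$$Q(AD)=Q(DA)\le\frac{\epsilon p+q}{32},\qquad Q(D^2)\le\frac q{16},\qquad Q(\tfrac\epsilon2A^2)\le\frac{\epsilon p}{64}.$$

The value of $Q$ on a sum of four terms is at most four times the sum of its values on those terms. Therefore $Q(G)\le\epsilon p/2+q/2$. By Cauchy–Schwarz, $g^2\le4pq\le16q\le64$. Since $\operatorname{tr}(WG)=g-q-\epsilon p/2$, inequality (8) yields

$$\Phi(R+G)-\Phi(R)\le g-\frac q2\le g-\frac{g^2}{32}.$$

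Now restore the indices. The inequality $e^{x-x^2}\le1+x$ for $|x|\le\frac12$ gives

$$\pi_{t+1,k}\le\pi_{t,k}(1+g_{t,k}/32).$$

The derivative of the objective in step 2 at $M_t$, in the feasible direction $Z_t-M_t$, equals $-\sum_k\pi_{t,k}g_{t,k}$. It is nonnegative by optimality. Thus $\sum_k\pi_{t,k}$ never increases, and for every $k$,

$$\lambda_{\max}(R_{T+1,k})\le\Phi(R_{T+1,k})\le\Phi(0)+32\log K.$$

Multiply by $1+\epsilon\le2$ and use $(1+\epsilon)(1-\epsilon/2)\ge1$ to finish. □

**Corollary 3.3.** *For every $n\ge2$ and $0<\epsilon\le1$, Algorithm 1 can be tuned so that at every horizon*

$$\mathrm{Regret}_\epsilon\lesssim\log K+\min\Big\{n+n\log\Big(1+\frac1{n\epsilon}\Big),\ \frac{\log n}{\epsilon\log(1+1/\epsilon)}\Big\}.$$

*Proof.* First choose $s$ with $2se^s=1$. Then $C$ is a universal constant and $C\eta=\epsilon$. By (6), $\Phi(0)\le Cn+Cn\log(1+1/(n\epsilon))$.

Next choose $s$ with $2se^s=1/\epsilon$. Then $C\eta=1$, so $\Phi(0)\le\frac{128}{s\epsilon}(1+\log(1+n))$. Moreover $e^{2s}-1=2e^s\sinh s\ge1/\epsilon$, so $s\ge\frac12\log(1+1/\epsilon)$. □

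**Application to matrix exponentiated gradient.** Take $\epsilon=1$ and use the predictions of Algorithm 1 as the hints in (1). For every $U=\sum_ip_iu_iu_i^\top$, with $p$ a probability vector and $\|u_i\|=1$, the regret to $U$ is at most

$$\frac{\log n}\gamma+2\gamma\sum_ip_i\min_k\sum_{t=1}^T\|(Z_t-H_{t,k})u_i\|^2+O(\gamma\log(nK)).$$

Each direction of the comparator is charged only for its own best hint sequence, and $K$ does not enter the $1/\gamma$ term.

## 4. Matching Lower Bounds

We now hide the biases of many coins in the test direction. A fixed hint, applied to that direction, behaves almost as if it knew the biases, while the learner has to estimate them.

**Setup.** Fix integers $1\le d\le\tau$ and let $a^2=1/(60\sqrt{d\tau})$. Draw $b_1,\dots,b_d$ independently from the density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. A *block* consists of $d\tau$ rounds in which each coin is flipped $\tau$ times, in a fixed order. Round $t$ flips coin $i_t$ and produces $y_t\in\{-1,1\}$ with mean $b_{i_t}$. The flips are independent given the biases.

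In $\mathbb R^{d+1}$ with basis $e_0,\dots,e_d$, write $b=\sum_{i\ge1}b_ie_i$. Note that $\|b\|^2\le da^2\le1$. Define

$$\Delta(d,\tau)=\frac d{2400}\log\big(1+\sqrt{\tau/d}\big).$$

**Lemma 4.1.** *Suppose each estimate $\hat b_t$ depends only on the earlier flips of coin $i_t$ and on variables independent of that coin's bias and flips. Then, over one block,*

$$\mathbb E\sum_t\Big[\tfrac12(\hat b_t-b_{i_t})^2-b_{i_t}^4\Big]\ge\Delta(d,\tau).$$

*Proof.* We use the van Trees inequality (Gill & Levit, 1995). For a smooth one-parameter model with Fisher information $\mathcal I(x)$, and an absolutely continuous prior density that vanishes at the ends of its interval and has Fisher information $J$, every estimator has mean squared error at least $1/(J+\mathbb E\,\mathcal I)$.

Here $J=\pi^2/a^2\le10/a^2$, and $j$ flips have information $j/(1-x^2)\le2j$. We may condition on the independent variables. Put $\Lambda=\log(1+\sqrt{\tau/d})$. The total expected squared error on one coin is at least

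$$\sum_{j=0}^{\tau-1}\frac1{10/a^2+2j}\ge\frac12\log\Big(1+\frac{\tau a^2}5\Big)=\frac12\log\Big(1+\frac{\sqrt{\tau/d}}{300}\Big)\ge\frac\Lambda{600},$$

where the last step uses concavity. The squared-error terms in the lemma thus contribute at least $d\Lambda/1200$. The fourth powers total at most $d\tau a^4=1/3600$. This is at most $d\Lambda/2400$ because $d\Lambda\ge\log2>2/3$. □

We will also use the bias–variance identity. If a random matrix $Z$ has mean $\mu$ and $M,H,v$ are fixed, then

$$\mathbb E\big[\|(Z-M)v\|^2-\|(Z-H)v\|^2\big]=\|(\mu-M)v\|^2-\|(\mu-H)v\|^2.\tag{9}$$

We apply it conditionally on all the biases and all earlier flips.

**Proposition 4.2** (One block)**.** *For integers $1\le d\le\tau$ and $n\ge d+1$, some random sequence of $d\tau$ rounds with two hints forces $\mathbb E\,\mathrm{Regret}_0\ge\Delta(d,\tau)$.*

*Proof.* Write $i=i_t$. For $\sigma=\pm1$ set

$$H_{t,\sigma}=\sigma e_ie_i^\top,\qquad Z_t=y_t(e_ie_0^\top+e_0e_i^\top).$$

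Test hint $\sigma$ on the unit vector $v_\sigma=\rho(e_0+\sigma b)$, where $\rho^2=1/(1+\|b\|^2)\in[\frac12,1]$. The conditional mean $\mu_t$ of $Z_t$ satisfies

$$\mu_tv_\sigma=\rho(b_ie_i+\sigma b_i^2e_0),\qquad\text{whereas}\qquad H_{t,\sigma}v_\sigma=\rho b_ie_i.$$

Hence $\|(\mu_t-H_{t,\sigma})v_\sigma\|^2\le b_i^4$. For the learner, put $\hat b_t=e_i^\top M_te_0$. Then

$$e_i^\top(\mu_t-M_t)v_\sigma=\rho\big(b_i-\hat b_t-\sigma e_i^\top M_tb\big).$$

The square of this quantity, averaged over $\sigma$, is at least $\frac12(b_i-\hat b_t)^2$. Average the two tests, and apply (9) and Lemma 4.1. □

**Repeating the block.** In high dimension we would like to run one block on each factor of a tensor product. The obstacle is that after several blocks the learner knows enough about the two test vectors to tell them apart. It could then follow a different hint on each. Lemma 2.2 removes this obstacle, because it forces antisymmetry regardless of what the learner knows.

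**Proposition 4.3** (Many blocks)**.** *For integers $d,L\ge1$ and $n\ge2(d+1)^L$, some random sequence of $Ld^2$ rounds with two hints forces $\mathbb E\,\mathrm{Regret}_0\ge L\Delta(d,d)$.*

*Proof.* Run $L$ independent blocks with $\tau=d$ and bias vectors $b^1,\dots,b^L$. Apply Lemma 2.2 on $(\mathbb R^{d+1})^{\otimes L}$. If round $t$ flips coin $i$ of block $l$, use

$$S_t=(e_ie_i^\top)^{(l)},\qquad Y_t=y_t(e_ie_0^\top-e_0e_i^\top)^{(l)}.$$

The test vector is

$$u=\bigotimes_{l=1}^L\frac{e_0+b^l}{\|e_0+b^l\|}.$$

Fix a round, list factor $l$ first, and write $b=b^l$. Then $u=\rho(e_0+b)\otimes u'$, where $\rho^2\in[\frac12,1]$ and the unit vector $u'$ depends only on the other blocks. The conditional mean $\mu_t$ of $Y_t$ satisfies

$$\mu_tu=\rho(b_ie_i-b_i^2e_0)\otimes u',\qquad\text{whereas}\qquad S_tu=\rho b_ie_i\otimes u'.$$

Hence $\|(\mu_t-S_t)u\|^2\le b_i^4$.

Let $f=e_i\otimes u'$. Since $N_t$ is antisymmetric, $f^\top N_tf=0$. Therefore $f^\top N_tu=\rho\hat b_t$, where

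$$\hat b_t=f^\top N_t\big((e_0+b-b_ie_i)\otimes u'\big).$$

This expression involves only earlier flips and the biases of other coins, so it is an admissible estimate in Lemma 4.1. Also,

$$\|(\mu_t-N_t)u\|^2\ge\big(f^\top(\mu_t-N_t)u\big)^2\ge\tfrac12(b_i-\hat b_t)^2.$$

Apply (9) to $Y_t,N_t,S_t$, and then Lemma 4.1 to each block. □

These two propositions explain the second line of (3). A block yields regret of order $d$, takes $d^2$ rounds, and multiplies the dimension by $d+1$. Maximizing $Ld$ subject to $Ld^2\le T$ and $L\log(d+1)\lesssim\log n$ gives the stated rate, including the logarithm in its denominator.

## 5. Discussion

We have determined, up to constants, the cost of competing with finitely many hint sequences in the semidefinite order. The number of hints always costs an additive $\log K$, as it does for scalars. The remaining cost depends on the dimension and is already present with two hints.

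Steinhardt and Liang suggest widening the scope of cone-valued Follow-the-Regularized-Leader by adding regularization. Our lower bounds limit every such extension. No algorithm can keep their dimension-free bound against two arbitrary sequences. When $n$ is a fixed power of $1/\epsilon$ and at least $1/\epsilon$, the optimal additive term for two hints has exactly their order $1/\epsilon$.

The lower bounds concern the matrix inequality (2), not the scalar regret on the left of (1). They also use hints designed for the purpose, so particular pairs, such as the previous outcome and the running mean, may be easier. It remains open to find the sharp constants, and to characterize the subspaces of matrices on which two hints admit regret bounded in $T$.

## Appendix

Appendix A proves the Taylor estimate (8). Appendix B assembles Theorem 2.1.

### A. Derivatives of the Potential

The next inequality is known, with constant $1$, as a consequence of Stahl (2013). We give an elementary proof of the version we need.

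**Lemma A.1.** *For symmetric $B$ and $G$, the function $h(r)=\operatorname{tr}e^{B+rG}$ satisfies $|h'''|\le\frac32\|G\|h''$.*

*Proof.* Let $P=e^{B+rG}$ and $\nu(a)=\operatorname{tr}(P^aGP^{1-a}G)\ge0$. Differentiating with Duhamel's formula gives

$$h''=\int_0^1\nu(a)\,da,\qquad h'''=2\iint\operatorname{tr}(P^aGP^bGP^cG)\,db\,dc,$$

where the double integral is over $a,b,c\ge0$ with $a+b+c=1$. By cyclic symmetry, it equals three times the integral over the region where $a$ is largest. There $b,c\le\frac12$, and

$$\begin{aligned}\big|\operatorname{tr}(P^aGP^bGP^cG)\big|&=\big|\operatorname{tr}\big(G\cdot P^cGP^{1/2-c}\cdot P^{1/2-b}GP^b\big)\big|\\&\le\|G\|\sqrt{\nu(2c)\nu(2b)},\end{aligned}$$

by Cauchy–Schwarz for the Frobenius inner product. Hence

$$|h'''|\le6\|G\|\Big(\frac12\int_0^1\sqrt{\nu}\Big)^2\le\frac32\|G\|h''.\qquad\square$$

*Proof of (8).* Since $w(x_i)\le1$ and $C\eta\le1$, the eigenvalues of $X=\lambda I-R$ satisfy

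$$x_i\ge\eta^{-1}\log(1+C\eta)\ge C\log2>177.$$

Thus $X-rG\succ173I$ for $r\in[0,1]$, and we may expand

$$h(r):=\operatorname{tr}\phi(X-rG)=\sum_{m\ge1}h_m(r),\qquad h_m(r)=\frac Cm\operatorname{tr}e^{-m\eta(X-rG)}.$$

The series and its derivatives converge uniformly on $[0,1]$. Lemma A.1 and $\|G\|\le4$ give $h_m''(r)\le e^{6m\eta}h_m''(0)$. In the eigenbasis of $X$,

$$h_m''(0)=Cm\eta^2\sum_{i,j}G_{ij}^2\int_0^1e^{-m\eta(\theta x_i+(1-\theta)x_j)}\,d\theta.$$

Since $\sum_mCm\eta^2e^{-m\eta x}=\phi''(x)$, summing over $m$ yields

$$h''(r)\le\sum_{i,j}G_{ij}^2\int_0^1\phi''(\theta x_i+(1-\theta)x_j-6)\,d\theta.$$

Now $\phi''(x)=C\eta^2/(4\sinh^2(\eta x/2))$ and $\eta\le1/256$. For $x\ge171$ it follows that

$$|(\log\phi'')'(x)|=\eta\coth(\eta x/2)\le\eta+2/x<0.02.$$

So $\phi''(x-6)\le2\phi''(x)$ for $x\ge177$, and $h''(r)\le2Q(G)$. Finally, $\lambda$ is feasible in the definition of $\Phi(R+G)$, and $h'(0)=\operatorname{tr}(WG)$. Taylor's theorem gives

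$$\Phi(R+G)\le\lambda+h(1)\le\Phi(R)+\operatorname{tr}(WG)+Q(G).\qquad\square$$

### B. Proof of Theorem 2.1

We repeatedly use $\log(1+\sqrt x)\ge\frac12\log(1+x)$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Proposition 2.3 gives

$$\mathcal R\gtrsim\min\{T,\log(nK)\},\qquad\mathcal A\gtrsim\log(nK).\tag{10}$$

It therefore suffices to prove the two upper bounds, together with $\mathcal R\gtrsim\min\{T,F\}$ and $\mathcal A\gtrsim\Gamma$. Trivially $\mathcal R\le4T$.

**The value $\mathcal R$ when $n^2\le T$.** For the upper bound, use (5) and the first bound of Corollary 3.3 with $\epsilon=n/T$. This gives $\mathcal R\lesssim\log K+n+F\lesssim\log K+F$.

For the lower bound, take $d=n-1$ and $\tau=\lfloor T/d\rfloor$. Then $\tau\ge T/d-1\ge T/n\ge d$, so $\tau/d\ge T/n^2$. Proposition 4.2 gives $\mathcal R\gtrsim F$.

**The value $\mathcal R$ when $n^2>T$.** Put $\ell=\log n$ and $x=T/\ell$, so that

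$$F=\ell\sqrt{x/\log(1+x)}\ge\ell.$$

If $x\le2$, then $F\ge T/2$, and (10) gives $\mathcal R\asymp T$ as required. Assume from now on that $x>2$.

For the upper bound, take $\epsilon=(x\log(1+x))^{-1/2}\le x^{-1/2}$. Then $\epsilon T=F$ and $\ell/(\epsilon\log(1+1/\epsilon))\le2F$. Apply (5) and the second bound of Corollary 3.3.

For the lower bound, Proposition 4.2 with $d=\tau=\lfloor\sqrt T\rfloor\le n-1$ first gives $\mathcal R\gtrsim\sqrt T$. Next set

$$d=\big\lfloor\sqrt{x\log(1+x)}\big\rfloor\in[1,x],\qquad L=\Big\lfloor\frac\ell{2\log(1+x)}\Big\rfloor.$$

If $L=0$, then $F\le\sqrt{2T}$ and we are done. Otherwise $n\ge9$, so $2(d+1)^L\le2\sqrt n\le n$. Also $Ld^2\le T$. Proposition 4.3 gives $\mathcal R\gtrsim Ld\ge F/8$.

**The value $\mathcal A$.** The upper bound is Corollary 3.3, since $n\lesssim\Gamma$ when $n\epsilon\le1$.

For the lower bound, let $m=\lfloor1/(38400\epsilon)\rfloor$. If $m=0$, then $\epsilon$ exceeds a universal constant, so $\Gamma\lesssim\log n$ and (10) suffices. Assume $m\ge1$, so that $m\asymp1/\epsilon$. For every $1\le d\le m$,

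$$4\epsilon dm\le\frac d{9600}\le\frac12\Delta(d,m).$$

By (5), at least half of the lower bound in Proposition 4.2 or 4.3 therefore survives for $\mathrm{Regret}_\epsilon$ when $\tau=m$.

Proposition 4.2 with $d=\min\{n-1,m\}$ now gives $\mathcal A\gtrsim d\log(1+m/d)$. If $n\epsilon\le1$, then $d\asymp n$, and this is $\gtrsim\Gamma$.

If $n\epsilon>1$, then $d\asymp1/\epsilon$, so $\mathcal A\gtrsim1/\epsilon$. In this case let $L=\lfloor\log n/(2\log(1+m))\rfloor$. If $L=0$, then $\Gamma\le2/\epsilon$ and we are done. Otherwise $n\ge4$ and $2(m+1)^L\le2\sqrt n\le n$. Proposition 4.3 with $d=m$ gives

$$\mathcal A\gtrsim Lm\gtrsim\frac{\log n}{\epsilon\log(1+1/\epsilon)}=\Gamma.\qquad\square$$
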